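# The smallest eigenvalue of the NTK for optimal and for random spherical data

Claude

*Autonomous unpublished manuscript*

## Abstract

The smallest eigenvalue of the neural tangent kernel (NTK) is usually estimated through the separation of the data. We ask how large this eigenvalue can be for the best choice of $n$ points on $\mathbb S^{d-1}$, and in which dimensions a random sample does equally well. For ReLU networks with $d=n^{o(1)}$ we determine its exact asymptotics, for the best dataset whenever $d\to\infty$ and for uniform data in every dimension $d\ge3$, fixed or growing. In growing dimension, random data is asymptotically optimal if and only if $n^{2/(d-1)}=o(d)$. At the threshold the rest of the sample partly cancels the contribution of the closest pair, and the eigenvalue is an integral of the complementary error function. For shallow networks the formula holds with $n\log^6 n$ parameters.

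## 1 Introduction

The training of a wide neural network is governed by its NTK, the Gram matrix of the parameter gradients at the data points (Jacot et al., 2018). A lower bound on the smallest eigenvalue of this matrix gives a convergence rate for gradient descent (Du et al., 2019) and certifies that arbitrary labels can be fitted (Montanari & Zhong, 2022).

Karhadkar, Murray and Montúfar (2024) bounded this eigenvalue for spherical data of any dimension $d\ge 3$. For a shallow network and $n$ uniform points, their result places it between $n^{-4/(d-1)}$ and $n^{-2/(d-1)}$ up to logarithmic factors. The upper bound uses only the two closest points, which suggests that a more carefully arranged dataset would be better conditioned. This raises a question that does not seem to have been studied. *How well conditioned can the NTK of $n$ points on $\mathbb S^{d-1}$ be, and from which dimension on is a random sample as good as the best one?*

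In this work we answer both parts asymptotically. For data $X=[x_1,\dots,x_n]$ on $\mathbb S^{d-1}$ and a network $f(x;\theta)$, the NTK has entries $K_{ij}=\langle\nabla_\theta f(x_i),\nabla_\theta f(x_j)\rangle$. Write $\rho(x,x')=\min\{\|x-x'\|,\|x+x'\|\}$ and
$$\delta=\min_{i\ne j}\rho(x_i,x_j),\qquad \delta'=\min_{i\ne j}\|x_i-x_j\|.$$
Our results compare these separations with a length $\ell$ that depends only on $n$ and $d$:
$$k_*=\min\Big\{k:\binom{k+d-1}{d-1}\ge n\Big\},\qquad \ell=\sqrt{\frac{2(d-1)}{k_*(k_*+d-2)}}.$$
Here $k_*$ is the first degree with as many monomials as data points, and $\ell$ is the distance over which spherical harmonics of this degree decorrelate.

**Main contributions.** All results concern $n\to\infty$ with $3\le d=n^{o(1)}$. This range includes constant $d$.

- Theorem 1 treats uniform data and a shallow network of width $d_1$. If $dd_1\ge n\log^6n$, then $\lambda_{\min}(K)\sim\frac1{2\pi}\int_0^\delta\operatorname{erfc}(r/\ell)\,dr$.
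- Theorem 2 shows that, when $d\to\infty$, the best value over all datasets at infinite width is asymptotic to $\ell/(2\pi^{3/2})$. Corollary 3 locates the dimension at which uniform data reaches this value, namely $d\approx2\log n/\log\log n$.
- Theorem 9 extends both formulas to infinitely wide networks of depth $L\ge3$. The factor $1/(2\pi)$ becomes $L(L-1)/(2\pi)$, and $\delta'$ replaces $\delta$.

Section 2 reviews earlier results. Sections 3 and 4 state the theorems for shallow and deep networks and outline the proofs, which the appendices give in full.

**Notations.** We set $D=d-1$ and $\nu=n^{1/D}$, and $S$ is the uniform probability measure on the sphere. For a function $g$ on $[-1,1]$, the matrix $g[X]$ has entries $g(\langle x_i,x_j\rangle)$. Constants in $\lesssim$ and $\asymp$ may depend on the kernel, but not on $n$ or $d$. We write $A\sim B$ if $A/B\to1$, in probability when the ratio is random. "With high probability" means with probability tending to one. Finally,
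$$\Phi(u)=\int_0^u\operatorname{erfc}(y)\,dy=\frac{1-e^{-u^2}}{\sqrt\pi}+u\operatorname{erfc}(u),\qquad F(r)=\ell\,\Phi(r/\ell).$$
The function $F$ is increasing and concave. It satisfies $F(r)\le r$, $F(r)\asymp\min\{r,\ell\}$ and $F(\infty)=\ell/\sqrt\pi$, and $F(r)\sim r$ when $r/\ell\to0$.

## 2 Related work

**Prior work on separated data.** Several bounds have improved on Karhadkar et al. (2024). For the infinite-width kernel of the inner layer in fixed dimension, Liu et al. (2025) prove a lower bound $c_d\,\delta$. They also find the order of the spectrum for quasi-uniform points and observe that random points can be worse conditioned. Song (2026) proves the dimension-free lower bound $c\,\delta/\sqrt{\log n}$ and constructs codes with $n=2^{\Theta(d)}$ that attain it. Becchetti et al. (2026) treat other homogeneous activations and finite width. For uniform data in growing dimension, these results leave a gap of order $\sqrt{\log n}$ to the two-point upper bound. They do not identify a limiting constant in any dimension.

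**Prior work on random data in high dimension.** Nguyen et al. (2021) and Bombari et al. (2022) bound the smallest eigenvalue for deep networks under concentration assumptions on the data. For uniform data with $d^k\ll n\ll d^{k+1}$ and $k$ fixed, the harmonics of degree above $k$ contribute approximately a multiple of the identity to a kernel matrix (Ghorbani et al., 2021). Montanari & Zhong (2022) show that this term governs the smallest NTK eigenvalue once $dd_1\ge n\operatorname{polylog}(n)$. Kogan et al. (2024) study extreme eigenvalues of kernel matrices at polynomial scalings. We treat the complementary range, where $n$ exceeds every power of $d$. There the relevant degree is unbounded and close pairs eventually matter. The smallest angle in a uniform sample was studied by Cai et al. (2013).

## 3 Shallow networks

We consider the network of Karhadkar et al. (2024),
$$f(x)=\frac1{\sqrt{d_1}}\sum_{j=1}^{d_1}v_j\,\sigma(\langle w_j,x\rangle),$$
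where $\sigma$ is the ReLU and all weights are iid standard Gaussians. Gradients are taken with respect to both layers. The expectation of $K$ over the weights is $K^\infty=\Theta[X]$, where
$$\Theta(t)=t\,h(t)+q(t),\qquad h(t)=\frac14+\frac{\arcsin t}{2\pi},\qquad q(t)=t\,h(t)+\frac{\sqrt{1-t^2}}{2\pi}.$$

**Theorem 1.** *Let $3\le d=n^{o(1)}$ and let $x_1,\dots,x_n$ be iid uniform on $\mathbb S^{d-1}$. If $dd_1\ge n\log^6n$, then*
$$\lambda_{\min}(K)\sim\lambda_{\min}(K^\infty)\sim\frac1{2\pi}\int_0^\delta\operatorname{erfc}(r/\ell)\,dr.$$

**Theorem 2.** *Let $d\to\infty$ with $d=n^{o(1)}$, and let $\lambda_*$ be the maximum of $\lambda_{\min}(K^\infty)$ over all sets of $n$ points on $\mathbb S^{d-1}$. Then*
$$\lambda_*\sim\frac1{2\pi}\int_0^\infty\operatorname{erfc}(r/\ell)\,dr=\frac{\ell}{2\pi^{3/2}}.$$

Both theorems are proved in Appendix C.6. The width condition is optimal up to logarithmic factors, since $K$ is singular when $(d+1)d_1<n$. For comparison, Karhadkar et al. require $dd_1=\tilde\Omega(n^{1+4/(d-1)})$. By concavity of $\lambda_{\min}$, the number $\lambda_*$ also bounds $\mathbb E\lambda_{\min}(K)$ for every dataset and every width.

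The two formulas take the following forms in particular regimes.

**Corollary 3.** *Assume the hypotheses of Theorem 1.*

*(a) If $d$ is constant, then $\lambda_{\min}(K)\sim\delta/(2\pi)$, and for every $y>0$,*
$$\mathbb P\big(2\pi n^{2/(d-1)}\lambda_{\min}(K)>y\big)\to e^{-A_dy^{d-1}},\qquad A_d=\frac{\Gamma(d/2)}{2\sqrt\pi\,\Gamma((d+1)/2)}.$$

*(b) If $d\to\infty$ and $n^{2/(d-1)}/d\to\beta\in[0,\infty]$, then in probability*
$$\frac{\lambda_{\min}(K)}{\lambda_*}\to\sqrt\pi\,\Phi\Big(\frac1{e\sqrt{2\beta}}\Big).$$
*The limit is $1$ exactly when $\beta=0$, and is $0$ exactly when $\beta=\infty$.*

*(c) If $(\log n)/d\to\alpha\in(0,\infty)$ and $b>0$ solves $(1+b)\log(1+b)-b\log b=\alpha$, then*
$$\lambda_{\min}(K)\sim\lambda_*\sim\big(2\pi^3b(1+b)\,d\big)^{-1/2}.$$

One might expect the eigenvalue to be the smaller of the two-point value $\delta/(2\pi)$ and the optimum $\lambda_*$. For $0<\beta<\infty$ it is smaller than both by a constant factor, about $0.70$ at the point where the two agree. Part (c) shows that the decay $1/\sqrt{\log n}$, which Song (2026) obtains for particular codes, is forced on every dataset of exponential size.

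### 3.1 Proof outline for Theorems 1 and 2

We call $\kappa$ *admissible with slope $\gamma>0$* if
$$\kappa(t)=\sum_{l\ge0}b_lt^l,\quad b_l\ge0,\quad \kappa(1)<\infty,\qquad \kappa(1)-\kappa(1-r^2/2)\sim\gamma r\ \text{ as } r\downarrow0.$$
The series of $\arcsin$ and the identity $q'=h$ show that $h$ and $\Theta$ are admissible with slope $1/(2\pi)$. The odd part of $\Theta$ is $t/2$. In Lemmas 4–7, $\kappa$ is a fixed admissible kernel.

**1) Compute the high-degree part of the kernel.** Let $P_k$ be the Gegenbauer polynomial for $\mathbb S^{d-1}$ with $P_k(1)=1$, and expand $\kappa=\sum_ka_kP_k$. The coefficients $a_k\ge0$ depend on $d$. Define
$$s_k=\frac{k(k+D-1)}{2D},\qquad s_*=s_{k_*}=\ell^{-2},\qquad \kappa_{>s}=\sum_{s_k>s}a_kP_k,\qquad\tau(s)=\kappa_{>s}(1).$$

**Lemma 4.** *Let $s,d\to\infty$ at arbitrary rates. Uniformly in $r\in[0,\infty]$,*
$$\sqrt s\sum_{s_k>s}a_k\big(1-e^{-s_kr^2}\big)=\gamma\,\Phi(r\sqrt s)+o(1).$$
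*In particular $\tau(s)\sim\gamma/\sqrt{\pi s}$. For $r\le\sqrt2$, the term $e^{-s_kr^2}$ may be replaced by $P_k(1-r^2/2)$ or by $|P_k(1-r^2/2)|$.*

**2) Optimize over the data.** Degrees well below $k_*$ contribute a matrix of rank $o(n)$, so a trace bound limits every dataset to about $\tau(s_*)$. Restricted invertibility provides a dataset that reaches this value.

**Lemma 5.** *If $d\to\infty$, then $\max_X\lambda_{\min}(\kappa[X])\sim\gamma F(\infty)$.*

**3) Reduce a random sample to its close pairs.** For a suitable cutoff, the high-degree part of $\kappa[X]$ is close in operator norm to a block diagonal matrix with blocks of size at most two.

**Lemma 6.** *For uniform data, $\lambda_{\min}(\kappa[X])\ge(1-o_{\mathbb P}(1))\gamma F(\delta)$. If $d$ is constant and the even and odd parts of $\kappa$ are both admissible, then $\delta$ may be replaced by $\delta'$.*

**4) Cancel the low degrees of the closest pair.** The two-point upper bound tests the kernel on $e_a-e_b$, where $x_a,x_b$ are closest. We add small coefficients on the other points that cancel the low-degree harmonics of this vector.

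**Lemma 7.** *For uniform data, $\lambda_{\min}(\kappa[X])\le(1+o_{\mathbb P}(1))\gamma F(\delta')$. If $d\to\infty$, then $F(\delta')\sim F(\delta)$. If $d$ is constant and the odd part of $\kappa$ is linear, then $\delta'$ may be replaced by $\delta$.*

**5) Pass to finite width.** Let $\phi(w)=\dot\sigma(X^Tw)$ and $H=\mathbb E_w\,\phi(w)\phi(w)^T=h[X]$. When $\nu\le\log^2n$, the matrix Chernoff argument of Karhadkar et al. suffices. In lower dimension we first normalize the features by $H^{-1/2}$, as in leverage score analyses of random features (Bach, 2017). This requires the following bound.

**Lemma 8.** *For uniform data with $\nu\ge\log^2n$, with high probability $\sup_w\phi(w)^TH^{-1}\phi(w)\lesssim n\log^3n$.*

Lemmas 4–8 are proved in Appendices C.1–C.5.

## 4 From shallow to deep networks

Consider a fully connected ReLU network without biases that has $L$ weight matrices with iid standard Gaussian entries. As in Karhadkar et al. (2024), multiply its output by $\prod_{l=1}^{L-1}\sqrt{2/d_l}$. As the hidden widths $d_l$ tend to infinity, the NTK converges to $\Theta_L[X]$ (Jacot et al., 2018; Arora et al., 2019), where
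$$\Theta_L(t)=\sum_{l=0}^{L-1}q_l(t)\prod_{j=l}^{L-2}2h(q_j(t)),\qquad q_0(t)=t,\quad q_{l+1}(t)=2q(q_l(t)).\tag{1}$$

**Theorem 9.** *Fix $L\ge3$ and let $3\le d=n^{o(1)}$. For uniform data,*
$$\lambda_{\min}(\Theta_L[X])\sim\frac{L(L-1)}{2\pi}\int_0^{\delta'}\operatorname{erfc}(r/\ell)\,dr.$$
*If $d\to\infty$, the maximum of $\lambda_{\min}(\Theta_L[X])$ over all datasets is asymptotic to $L(L-1)\ell/(2\pi^{3/2})$.*

The threshold in Corollary 3(b) is therefore the same at every depth. In fixed dimension, nearly antipodal pairs affect the limit for shallow networks and do not affect it for deep ones. The quadratic factor in $L$ is compatible with the $O(L)$ upper bound of Karhadkar et al., because $L$ is fixed and the integral tends to zero.

### 4.1 Proof outline for Theorem 9

Bietti & Bach (2021) showed that, in fixed dimension, the expansions of such a kernel at $t=\pm1$ determine its spectral decay. The same two expansions are all we need. The one at $t=1$ gives the slope, and the one at $t=-1$ shows that both parities are admissible. Lemmas 5–7 then apply. Details are in Appendix D.

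## 5 Conclusion

**Summary and implications.** Two lengths determine the smallest NTK eigenvalue of a uniform sample: the separation $\delta$ and the length $\ell$. When $\delta\ll\ell$, the closest pair determines the eigenvalue. When $\delta\gg\ell$, no rearrangement of the data improves it to first order.

**Limitations.** Our results are asymptotic and come without rates. We do not determine the optimal constant over datasets in fixed dimension. For deep networks we treat only infinite width.

**Future work.** It would be interesting to construct optimal datasets explicitly, to describe the bottom eigenvector near the threshold, and to allow non-uniform distributions.

## A Background material

Throughout the appendices, $\eta\in(0,1/2)$ is fixed while $n\to\infty$ and is sent to zero at the end of each argument. To prove a limit, it suffices to prove it along a further subsequence of every subsequence. We may therefore assume that $d$ is constant or tends to infinity, and treat other deterministic alternatives separately.

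### A.1 Matrix inequalities

We use three published results.

- **Matrix Chernoff bound** (Tropp, 2012, Theorem 1.1). Let $Z_1,\dots,Z_m$ be iid positive semidefinite (PSD) $n\times n$ matrices with $\|Z_j\|\le B$, and let $\lambda=\lambda_{\min}(\mathbb EZ_1)$. Then $\lambda_{\min}(\frac1m\sum_jZ_j)\ge(1-\eta)\lambda$ with probability at least $1-ne^{-\eta^2m\lambda/(2B)}$.
- **Rudelson's inequality** (Vershynin, 2012, Theorem 5.48). The Gram matrix $G$ of iid vectors $\xi_1,\dots,\xi_n$ satisfies $\mathbb E\|G\|\lesssim n\|\mathbb E\,\xi_1\otimes\xi_1\|+\log n\cdot\mathbb E\max_i\|\xi_i\|^2$. The bound is dimension-free, so it extends to separable Hilbert spaces by monotone convergence.
- **Restricted invertibility** (Spielman & Srivastava, 2012). A nonzero PSD $m\times m$ matrix $A$ has a principal submatrix of size $\lfloor\eta^2\operatorname{tr}A/\|A\|\rfloor$ whose eigenvalues are all at least $(1-\eta)^2\operatorname{tr}A/m$.

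The next lemma adapts the decoupling argument for random submatrices (see Tropp, 2008).

**Lemma 10.** *Let $g$ be bounded and measurable with $g(1)=0$. Let $T$ be the operator on $L^2(S)$ with kernel $g(\langle x,x'\rangle)$, and let $\|g\|_2^2=\int g(\langle x,x'\rangle)^2dS(x')$. For uniform data,*
$$\mathbb E\|g[X]\|^2\lesssim n^2\|T\|^2+n\log n\,\|g\|_2^2+\log^2n\,\|g\|_\infty^2.$$

*Proof.* Let $\Pi$ be the projection onto a uniformly random subset of the coordinates. Since the diagonal vanishes, $g[X]=4\,\mathbb E_\Pi\,\Pi g[X](I-\Pi)$. Hence $\mathbb E\|g[X]\|^2\le16\,\mathbb E\|A\|^2$, where $A_{ij}=g(\langle x_i,y_j\rangle)$ and $y_1,\dots,y_n$ is an independent uniform sample.

Given the $y_j$, the rows of $A$ are iid. Their second moment matrix $\Sigma$ is the Gram matrix of the functions $g(\langle\cdot,y_j\rangle)\in L^2(S)$. These functions are themselves iid, with norm $\|g\|_2$ and second moment operator $T^2$. Two applications of Rudelson's inequality give
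$$\mathbb E\|A\|^2\lesssim n\,\mathbb E\|\Sigma\|+\log n\cdot\mathbb E\max_i\sum_jA_{ij}^2,\qquad\mathbb E\|\Sigma\|\lesssim n\|T\|^2+\log n\,\|g\|_2^2.$$
Given $x_i$, the entries of row $i$ are independent. The scalar Chernoff bound and a union bound therefore give $\mathbb E\max_i\sum_jA_{ij}^2\lesssim n\|g\|_2^2+\log n\,\|g\|_\infty^2$. ∎

### A.2 Spherical harmonics

Let $Y_{k,1},\dots,Y_{k,N_k}$ be an orthonormal basis of the harmonics of degree $k$. The addition formula reads $\sum_jY_{k,j}(x)Y_{k,j}(x')=N_kP_k(\langle x,x'\rangle)$. It implies that $|P_k|\le1$, that $\|P_k\|_2^2=1/N_k$, and that the integral operator of $P_k$ has norm $1/N_k$. The sequence $N_k$ is nondecreasing, and with $M_k=\binom{k+D}{D}$,
$$N_k+N_{k-2}+\cdots=M_k,\qquad N_k\ge M_k-M_{k-1}=\frac{D}{k+D}M_k.\tag{2}$$

An admissible kernel acts on degree $k$ with eigenvalue $\mu_k=a_k/N_k$. For the monomial $t^l$, the Funk–Hecke and Rodrigues formulas give the eigenvalue
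$$\frac{l!\,\Gamma(d/2)}{2^l\,((l-k)/2)!\;\Gamma((l+k+d)/2)}$$
when $l-k$ is even and nonnegative, and zero otherwise. Replacing $k$ by $k+2$ multiplies this by $(l-k)/(l+k+d)$. Summing over $l$,
$$0\le\mu_{k+2}\le\mu_k.\tag{3}$$

Karamata's Tauberian theorem (Feller, 1971, §XIII.5), applied to $(\kappa(1)-\kappa(t))/(1-t)\sim\gamma\sqrt{2/(1-t)}$, gives for $J\ge1$
$$\sum_{l\ge J}b_l\asymp J^{-1/2},\qquad\text{and hence}\qquad\sum_{l<J}l\,b_l\lesssim\sqrt J.\tag{4}$$

**Lemma 11.** *For $k\ge1$ and $|t|\le1$,*
$$|P_k(t)|\le\sqrt2\max\Big\{|t|^{2s_k},\ \Big(1+\frac{D}{32s_k}\Big)^{-s_k}\Big\}.\tag{5}$$
*Moreover, $\sup_{0\le r\le\sqrt2}|P_k(1-r^2/2)-e^{-s_kr^2}|\to0$ as $\min\{k,d\}\to\infty$.*

Both terms in the maximum are nonincreasing in $s_k$, and the second is at most $e^{-c\min\{s_k,D\}}$ for an absolute $c>0$.

*Proof.* Put $s=s_k\ge1/2$ and $\omega^2=2Ds$. The function $y(\theta)=P_k(\cos\theta)$ solves
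$$y''+(D-1)\cot\theta\;y'+\omega^2y=0,\qquad y(0)=1,\quad y'(0)=0.$$
Sonine's function $\mathcal E=y^2+(y')^2/\omega^2$ (Szegő, 1975, §7.31) has derivative $-2(D-1)\cot\theta\,(y')^2/\omega^2$, so it is nonincreasing on $[0,\pi/2]$.

Define $\theta_0\in(0,\pi/2)$ by $(D-1)\cot\theta_0=2\omega$. As long as $y>0$, the function $p=-y'/y$ satisfies
$$p'=\omega^2+p^2-(D-1)p\cot\theta,\qquad p(0)=0.$$
For $\theta<\theta_0$ the right side is negative at $p=\omega$, so $p$ cannot reach $\omega$. Thus $p\le\omega$ and $y\ge e^{-\omega\theta}>0$ on $[0,\theta_0]$.

Since $2s\ge1$, the function $p_0=2s\tan\theta$ satisfies $p_0'\le\omega^2+p_0^2-(D-1)p_0\cot\theta$. It follows that
$$(p-p_0)\,\sin^{D-1}\theta\,\exp\Big(-\int_0^\theta(p+p_0)\Big)$$
is nondecreasing on $[0,\theta_0]$. It vanishes at zero, so $p\ge p_0\ge0$. On this interval we conclude that $y\le\cos^{2s}\theta$ and $\mathcal E\le2\cos^{4s}\theta$. Finally,
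$$\cos^{-2}\theta_0=1+\frac{(D-1)^2}{8Ds}\ge1+\frac D{32s}.$$
The monotonicity of $\mathcal E$ and the parity of $P_k$ now give (5).

For the second claim, the identity $P_k(t)={}_2F_1(-k,k+D-1;D/2;(1-t)/2)$ can be written as
$$P_k(1-r^2/2)=\sum_{j=0}^k\frac{(-s_kr^2)^j}{j!}\prod_{i=0}^{j-1}\frac{1-s_i/s_k}{1+2i/D}.$$
Each product lies in $[0,1]$ and tends to one for fixed $j$, since $s_i/s_k\le i/k$. This gives uniform convergence on $s_kr^2\le A$ for every fixed $A$. For $s_kr^2>A$, (5) bounds both functions by $\sqrt2e^{-A}+o(1)$. ∎

**Lemma 12.** *The following hold for large $n$.*

*(i) We have $k_*+D-1\le D\nu$ and $\frac{\log n}{2\log d}\le \frac{k_*}2\le s_*\le\nu^2\min\{D,\log n\}$. In particular $k_*,s_*\to\infty$.*

*(ii) If $d,\nu\to\infty$, then $s_*\sim d\nu^2/(2e^2)$.*

*(iii) Let $Q=\exp(c\eta\min\{d,\log n\})$ with $c>0$ a small absolute constant. Then $M_k\le n/Q$ if $s_k\le(1-\eta)s_*$, and $M_k\ge nQ$ if $s_k\ge(1+\eta)s_*$.*

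*Proof.* (i) Combine $M_{k_*-1}<n\le M_{k_*}$ with $(1+k/D)^D\le M_k\le d^k$. This gives $k_*\ge\log n/\log d$ and $k_*+D-1\le D\nu$. Hence $k_*/2\le s_*\le k_*\nu/2$. Also $k_*\le1+D(\nu-1)\le\min\{D\nu,\,1+\nu\log n\}$.

(ii) The bounds $k^D\le D!\,M_k\le(k+D)^D$ give $k_*=(D!)^{1/D}\nu+O(D)\sim D\nu/e$.

(iii) Since $s_k/k^2$ is nonincreasing, the two hypotheses imply $k\le\sqrt{1-\eta}\,k_*$ and $k\ge\sqrt{1+\eta}\,k_*$ respectively. As $M_j/M_{j-1}=1+D/j$, the ratio $n/M_k$, respectively $M_k/n$, is at least $(1+D/(2k_*))^{\eta k_*/3}$. If $k_*\ge D$, then $k_*\log(1+D/(2k_*))\gtrsim D$. If $k_*<D$, then
$$\log n\le\log M_{k_*}\le k_*\log\big(e(1+D/k_*)\big)\lesssim k_*\log\big(1+D/(2k_*)\big).\qquad∎$$

## B Preliminaries on uniform data

Let $V(r)=\mathbb P(\rho(x_1,x_2)\le r)$ for $r\le\sqrt2$. Let $\theta$ be the angle subtended by a chord of length $r$, so that $\sin\theta=r\sqrt{1-r^2/4}$. With $A_d\asymp d^{-1/2}$ as in Corollary 3,
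$$V(r)=2DA_d\int_0^\theta\sin^{D-1}\psi\,d\psi=2A_d\sin^D\theta\int_0^1\frac{Dy^{D-1}\,dy}{\sqrt{1-y^2\sin^2\theta}}.$$
The last integral increases from $1$ as $\theta$ increases from $0$, and $V(\sqrt2)=1$. Therefore
$$2A_d\sin^D\theta\le V(r)\le\sin^D\theta\le r^D.\tag{6}$$
Define $t_0>0$ by $1-t_0^2=\nu^{-10/3}$, and call a pair $i\ne j$ *close* if $|\langle x_i,x_j\rangle|>t_0$.

**Lemma 13.** *For uniform data the following hold.*

*(i) A given pair is close with probability at most $n^{-5/3}$. With high probability the close pairs are disjoint.*

*(ii) For all $y>0$, $\mathbb P(\nu^2\delta\le y)\le y^D$.*

*(iii) If $\nu\to\infty$, then $\nu^2\delta'=O_{\mathbb P}(1)$. If also $d\to\infty$, then $\delta\sim\delta'\sim\nu^{-2}$.*

*(iv) If $d$ is constant, then $\mathbb P(\nu^2\delta>y)\to e^{-A_dy^D}$.*

*Proof.* By rotation invariance, the inner products $\langle x_i,x_j\rangle$ with $i<j$ are pairwise independent. Parts (i) and (ii) follow from (6) and union bounds. In (i), two close pairs overlap with probability at most $n^3n^{-10/3}$.

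For (iii), apply Chebyshev's inequality to the number of pairs at distance at most $y\nu^{-2}$. For fixed $y$ this gives
$$\mathbb P(\nu^2\delta'>y)\lesssim\frac1{n^2V(y\nu^{-2})}\lesssim\sqrt d\,\big((1-o(1))y\big)^{-D}.$$
Combine this with (ii) and $\delta\le\delta'$.

For (iv), the number of pairs with $\rho\le y\nu^{-2}$ has mean $\binom n2V(y\nu^{-2})\to A_dy^D$. Each pair is independent of the family of pairs disjoint from it. The Chen–Stein bound (Arratia et al., 1989, Theorem 1) shows that this count is within total variation distance $O(n^3V(y\nu^{-2})^2)=o(1)$ of a Poisson variable with the same mean. ∎

## C Proofs for Section 3

### C.1 Proof of Lemma 4

The spherical Laplacian acts on degree $k$ by $-2Ds_k$. For $v>0$, draw $x'$ from the heat kernel centered at $x$ at time $v/(2D)$. Put $U=\langle x,x'\rangle$ and $R=\|x-x'\|$. Then $\mathbb EP_k(U)=e^{-vs_k}$ for all $k$. Using $P_1(t)=t$, $P_2(t)=(dt^2-1)/D$, $s_1=1/2$ and $s_2=d/D$, we obtain
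$$\mathbb ER^2=v+O(v^2),\qquad\mathbb ER^4=(1+2/D)v^2+O(v^3),$$
uniformly in $d$. So $R^2/v\to1$ in $L^2$ as $v\to0$ and $d\to\infty$. The function $(\kappa(1)-\kappa(1-r^2/2))/r$ is bounded and tends to $\gamma$ at zero. Hence
$$\sum_ka_k(1-e^{-vs_k})=\mathbb E[\kappa(1)-\kappa(U)]\sim\gamma\sqrt v.$$

Taking $v=p/s$ with $p>0$ fixed, this says
$$\int_0^\infty e^{-py}\sqrt s\,\tau(sy)\,dy\to\frac\gamma{\sqrt p}=\int_0^\infty e^{-py}\frac{\gamma}{\sqrt{\pi y}}\,dy.$$
The continuity theorem for Laplace transforms (Feller, 1971, §XIII.1) and the monotonicity of $\tau$ give $\sqrt s\,\tau(sy)\to\gamma/\sqrt{\pi y}$ for every $y>0$. By monotonicity again, the convergence is uniform on $y\ge1$. The case $y=1$ is the claim for $r=\infty$.

For $u=r\sqrt s\in(0,\infty)$,
$$\sqrt s\sum_{s_k>s}a_k(1-e^{-s_kr^2})=\int_0^\infty u^2e^{-u^2y}\,\sqrt s\,\tau(s\max\{1,y\})\,dy.$$
Since $u^2e^{-u^2y}$ is a probability density, the right side equals
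$$\frac\gamma{\sqrt\pi}\Big(1-e^{-u^2}+u^2\int_1^\infty e^{-u^2y}y^{-1/2}\,dy\Big)+o(1)=\gamma\Phi(u)+o(1),$$
uniformly in $u$.

Finally, $s_k>s$ forces $k\ge\sqrt{2s}$. By Lemma 11, either replacement in the statement changes the left side by $o(\sqrt s\,\tau(s))=o(1)$. ∎

### C.2 Proof of Lemma 5

*Upper bound.* Let $s=(1-\eta)s_*$. By (2) and Lemma 12(iii),
$$N:=\sum_{s_k\le s}N_k\le2n/Q=o(n).\tag{7}$$
For any $X$, the matrix $(\kappa-\kappa_{>s})[X]$ has rank at most $N$. On its null space, the quadratic form of $\kappa[X]$ agrees with that of $\kappa_{>s}[X]$, which is PSD with trace $n\tau(s)$. Hence
$$\lambda_{\min}(\kappa[X])\le\frac{n\,\tau(s)}{n-N}\sim\frac{\gamma F(\infty)}{\sqrt{1-\eta}}.$$

*Lower bound.* Let $s=(1+\eta)s_*$ and suppose $s_k>s$. By (3), $\mu_kN_j\le a_j$ for all $j\le k$ with the parity of $k$. Summing over such $j\ge k_*$ and using (2) gives $\mu_k(M_k-n)\le\tau(s_*/2)$. Lemmas 4 and 12(iii) then yield
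$$\mu:=\sup_{s_k>s}\mu_k\lesssim\frac{\tau(s)}{nQ}.$$

For fixed $n$, let $A$ be the matrix of $\kappa_{>s}$ on $m$ iid uniform points, so that $\operatorname{tr}A=m\tau(s)$. The number $\|A\|/m$ is the norm of the empirical second moment operator of the features of $\kappa_{>s}$. By the law of large numbers in Hilbert–Schmidt norm, it converges almost surely to $\mu$ as $m\to\infty$.

Since $Q\to\infty$, for large $n$ we can choose such an $A$ with $\eta^2\operatorname{tr}A/\|A\|\ge n$. Restricted invertibility then selects $n$ points $X$ with
$$\lambda_{\min}(\kappa[X])\ge\lambda_{\min}(\kappa_{>s}[X])\ge(1-\eta)^2\tau(s)\sim\frac{(1-\eta)^2}{\sqrt{1+\eta}}\,\gamma F(\infty).\qquad∎$$

### C.3 Proof of Lemma 6

We work on the event that the close pairs are disjoint.

**Case 1: $\nu\ge\log^2n$.** This case includes constant $d$. We use the Taylor tail argument of Panigrahi et al. (2020) and Song (2026), modified to retain the close pairs.

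Let $J=\lceil\eta\nu^4\rceil$ and $g(t)=\sum_{l\ge J}b_lt^l$. By the Schur product theorem, $\kappa[X]\succeq g[X]$. For $|t|\le t_0$ and large $n$,
$$|g(t)|\le\kappa(1)\exp(-\eta\nu^{2/3}/2)\le n^{-3}.$$
Deleting the off-diagonal entries of all pairs that are not close therefore changes $g[X]$ by at most $n^{-2}$ in norm. This is $o_{\mathbb P}(\delta)$ by Lemma 13(ii), since $\nu^2\le n$.

The remaining matrix is block diagonal. Its eigenvalues are among $g(1)$ and $g(1)\pm g(t)$, where $t$ runs over the inner products of close pairs. Since $|g(t)|\le g(|t|)$, all of them are at least
$$g(1)-g(1-\delta^2/2)\ge\kappa(1)-\kappa(1-\delta^2/2)-\frac{\delta^2}2\sum_{l<J}l\,b_l\ge\gamma\delta\big(1-o_{\mathbb P}(1)-C\sqrt\eta\,\nu^2\delta\big),\tag{8}$$
where the last step uses (4). Now $\nu^2\delta=O_{\mathbb P}(1)$, $\eta$ is arbitrary and $\delta\ge F(\delta)$. This proves the first claim in this case.

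Suppose next that both parities of $\kappa$ are admissible. Blocks of size one, and blocks with $t>0$, satisfy (8) with $\delta'$ in place of $\delta$. For $t<0$ we have $g(1)+g(t)\ge g_{\rm even}(1)$ and $g(1)-g(t)\ge g_{\rm odd}(1)$. By (4), both are $\gtrsim\eta^{-1/2}\nu^{-2}$. For small $\eta$ this exceeds $\gamma\delta'$ with probability arbitrarily close to one, which proves the second claim.

**Case 2: $\nu<\log^2n$.** Now $D\ge\log n/(2\log\log n)$, so $Q$ exceeds every power of $\log n$. Set
$$s=\max\{(1+\eta)s_*,\ \eta\nu^4\},\qquad g=\kappa_{>s}/\tau(s),\qquad g_0(t)=g(t)\mathbf 1\{|t|\le t_0\}.$$
We show that $\|g_0[X]\|=o_{\mathbb P}(1)$ by bounding the three terms in Lemma 10.

Let $k$ be the least degree with $s_k>(1+\eta)s_*$. Then $k\le2k_*$, so $k+D\le2D\nu$ by Lemma 12(i). By (2) and Lemma 12(iii), $N_k\ge nQ/(2\nu)\ge n\log^2n$. The function $g$ is a convex combination of the $P_j$ with $j\ge k$. The kernel $g-g_0$ has $L^1$ norm at most $n^{-5/3}$, which also bounds its operator norm. Thus $g_0$ and its operator $T$ satisfy
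$$\|g_0\|_2^2\le\frac1{n\log^2n},\qquad\|T\|\le\frac1{n\log^2n}+n^{-5/3}.$$

It remains to show $\|g_0\|_\infty=o(1/\log n)$. By (5),
$$\|g_0\|_\infty\le\sqrt2\max\big\{t_0^{2s},\ (1+D/(32s))^{-s}\big\}.$$

- If $d\ge\log^2n$, then $t_0^2\le4\log n/D\lesssim1/\log n$. Since $s\ge2$ for large $n$, both terms are $O(\log^{-2}n)$.
- If $d<\log^2n$, then $s\ge\log n/(4\log\log n)$ by Lemma 12(i). The second term is at most $e^{-c\min\{s,D\}}$. The first is at most $\exp(-s\nu^{-10/3})\le\exp(-\eta s^{1/6})$, because $\nu^4\le s/\eta$. Both are $o(1/\log n)$.

Hence $\|g_0[X]\|=o_{\mathbb P}(1)$. The matrix $(g-g_0)[X]$ is block diagonal, with eigenvalues of the form $1$ or $1\pm g(t)$, where $|t|\le1-\delta^2/2$. Applying Lemma 4 with absolute values,
$$\lambda_{\min}(\kappa[X])\ge\tau(s)\,\lambda_{\min}(g[X])\ge\gamma s^{-1/2}\big(\Phi(\delta\sqrt s)-o_{\mathbb P}(1)\big).$$
By Lemma 13(ii), $\delta\sqrt s\ge\sqrt\eta/2$ with high probability. The right side is therefore $(1-o_{\mathbb P}(1))\gamma s^{-1/2}\Phi(\delta\sqrt s)$.

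If $s=(1+\eta)s_*$, then $s^{-1/2}\Phi(\delta\sqrt s)\ge F(\delta)/\sqrt{1+\eta}$. Otherwise $s=\eta\nu^4\ge s_*$, so $\nu\to\infty$ and $\delta\sqrt s\to\sqrt\eta$ in probability by Lemma 13(iii). In that case
$$s^{-1/2}\Phi(\delta\sqrt s)\ge\delta\operatorname{erfc}(\delta\sqrt s)\ge\big(\operatorname{erfc}(\sqrt\eta)-o_{\mathbb P}(1)\big)F(\delta).$$
Letting $\eta\to0$ completes the proof. ∎

### C.4 Proof of Lemma 7

We may assume that $\sqrt{s_*}/\nu^2\to u\in[0,\infty]$. By Lemma 12(i), constant $d$ forces $u=0$, and $u<\infty$ forces $\nu\to\infty$. If $u<\infty$ and $d\to\infty$, then $\delta\sim\delta'$ by Lemma 13(iii), and concavity gives $F(\delta)\sim F(\delta')$.

Let $\varphi(x)=(\sqrt{\mu_k}\,Y_{k,j}(x))_{k,j}$ be the feature map of $\kappa$. Then $z^T\kappa[X]z=\|\sum_iz_i\varphi(x_i)\|^2$ and $\|\varphi(x)\|^2=\kappa(1)$.

**Case 1: $u=\infty$.** By Lemma 13(ii), $\delta/\ell\to\infty$ in probability. So $F(\delta)\sim F(\delta')\sim F(\infty)$, and Lemma 5 gives the bound.

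**Case 2: $u=0$.** Testing on the closest pair gives $\lambda_{\min}(\kappa[X])\le\kappa(1)-\kappa(1-\delta'^2/2)\sim\gamma\delta'$. Also $\delta'\sim F(\delta')$, because $\delta'/\ell\to0$ in probability.

**Case 3: $0<u<\infty$.** Here $d\to\infty$. Since $\nu^4=O(s_*)$ and $s_*\le D\nu^2$, we have $s_*=O(d^2)$. Since $\nu\to\infty$, we have $d\le\log n$ for large $n$. Thus $1/Q=e^{-c\eta d}=o(\ell)$.

Let $s=(1-\eta)s_*$ and let $N$ be as in (7). Let $x_a,x_b$ be the closest pair among the first $\lfloor n/2\rfloor$ points, and let $r=\|x_a-x_b\|$. Lemma 13(iii) and $2^{1/D}\to1$ show that $r/\ell\to u$ in probability. With $m=\lceil n/2\rceil$, define
$$p=\sum_{s_k\le s}\sum_j\big(Y_{k,j}(x_a)-Y_{k,j}(x_b)\big)Y_{k,j},\qquad z=e_a-e_b-\frac1m\sum_{i>\lfloor n/2\rfloor}p(x_i)\,e_i.$$
Then $\|z\|^2\ge2$, and the addition formula gives $\int p^2\,dS\le4N$.

Condition on the first $\lfloor n/2\rfloor$ points. The mean of $\sum_iz_i\varphi(x_i)$ is $\varphi(x_a)-\varphi(x_b)-\int p\,\varphi\,dS$. This is the vector $\varphi(x_a)-\varphi(x_b)$ with all coordinates satisfying $s_k\le s$ set to zero. By Lemma 4, its squared norm is
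$$2\sum_{s_k>s}a_k\big(1-P_k(1-r^2/2)\big)\le\frac{2\gamma\ell}{\sqrt{1-\eta}}\big(\Phi(u)+o_{\mathbb P}(1)\big).$$
The expected squared distance from the mean is at most $4N\kappa(1)/m\lesssim1/Q=o(\ell)$. Therefore
$$\lambda_{\min}(\kappa[X])\le\frac{z^T\kappa[X]z}{\|z\|^2}\le\frac{\gamma\ell}{\sqrt{1-\eta}}\big(\Phi(u)+o_{\mathbb P}(1)\big).$$
Since $F(\delta')\sim\ell\,\Phi(u)$, letting $\eta\to0$ proves the bound.

**The last claim.** Let $d$ be constant and let the odd part of $\kappa$ be linear. We first show that for each coordinate function $p$ there is a random vector $y\in\mathbb R^n$ with
$$\|y\|=o_{\mathbb P}(1),\qquad\Big\|\sum_iy_i\varphi(x_i)-\int p\,\varphi\,dS\Big\|^2=o_{\mathbb P}(1/n).\tag{9}$$

Partition the sphere into finitely many cells $E$ of positive measure and diameter at most $\eta$. With high probability every cell contains $n_E\ge nS(E)/2$ points. For $x_i\in E$ put $y_i=p(x_i)S(E)/n_E$, so that $|y_i|\le2/n$. Conditionally on the cells containing them, the points are independent and uniform within their cells. The sum in (9) then has mean $\int p\,\varphi\,dS$. The map $p\,\varphi$ is Hölder continuous with exponent $1/2$, so the expected squared error is $\lesssim\eta\sum_ES(E)^2/n_E\le2\eta/n$. Letting $\eta\to0$ sufficiently slowly with $n$ proves (9).

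Now choose $a,b$ with $\rho(x_a,x_b)=\delta$. By linearity, (9) also holds for $p(x)=d\,\langle x,x_a-x_b\rangle$, which is a combination of the $d$ coordinate functions with bounded coefficients. For this $p$, the integral $\int p\,\varphi\,dS$ is the degree-one part of $\varphi(x_a)-\varphi(x_b)$. The remaining part involves only even degrees, so its squared norm is
$$2\big(\kappa_{\rm even}(1)-\kappa_{\rm even}(1-\delta^2/2)\big)\sim2\gamma\delta.$$
Since $1/n\le\nu^{-2}=O_{\mathbb P}(\delta)$, the Rayleigh quotient of $e_a-e_b-y$ is $(1+o_{\mathbb P}(1))\gamma\delta\sim\gamma F(\delta)$. ∎

### C.5 Proof of Lemma 8

The hypothesis gives $d=o(\log n)$. Put
$$r=1/\nu,\qquad r_{\min}=\nu^{-2}/\log\log n,\qquad\delta_i=\min\Big\{r,\ \min_{j\ne i}\rho(x_i,x_j)\Big\}.$$
By Lemma 13(ii), with high probability $\delta_i\ge r_{\min}\ge1/(n\log\log n)$ for all $i$. We work on this event.

*A diagonal lower bound for $H$.* Let $I_l=\{i:l\delta_i^2\ge8\log n\}$. In $(X^TX)^{\odot l}$, every off-diagonal entry whose row or column lies in $I_l$ has absolute value at most $n^{-4}$. Deleting these entries leaves the direct sum of an identity matrix and a PSD matrix. Hence $(X^TX)^{\odot l}\succeq\operatorname{diag}(\mathbf 1_{I_l})-n^{-3}I$. Sum this against the Taylor coefficients of $h$ and apply (4). The term $n^{-3}I$ is negligible compared with $r_{\min}/\sqrt{\log n}$, so
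$$H\succeq\frac c{\sqrt{\log n}}\operatorname{diag}(\delta_1,\dots,\delta_n).\tag{10}$$

*Averaging over a cap.* We may take $\|w\|=1$. Let $\bar\phi$ be the average of $\phi$ over the cap $\{w':\|w'-w\|\le r\}$. By (6) and $Dr^2\to0$, this cap has measure $\gtrsim1/(n\sqrt d)$. Since $z^THz=\int\langle z,\phi\rangle^2dS$, Cauchy–Schwarz gives $\langle z,\bar\phi\rangle^2\lesssim n\sqrt d\;z^THz$ for all $z$. Equivalently, $\bar\phi^TH^{-1}\bar\phi\lesssim n\sqrt d$.

The $i$th entry of $\phi(w)-\bar\phi$ lies in $[-1,1]$ and vanishes unless $|\langle w,x_i\rangle|\le r$. With (10) we obtain
$$\phi(w)^TH^{-1}\phi(w)\lesssim n\sqrt d+\sqrt{\log n}\sum_{i:\,|\langle w,x_i\rangle|\le r}\frac1{\delta_i}.\tag{11}$$

*Counting points in slabs.* Take an $r$-net of the sphere with at most $(3\nu)^d\le n^2$ points. It suffices to bound the sum in (11) over the slabs $\{x:|\langle w,x\rangle|\le2r\}$ with $w$ in the net. Each slab has measure $\lesssim r\sqrt d$. As $nr\ge\sqrt n$, the Chernoff bound shows that with high probability every slab contains $\lesssim nr\sqrt d$ points. The points with $\delta_i=r$ therefore contribute $\lesssim n\sqrt d$.

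For each scale $y=2^{-j}r\ge r_{\min}$ with $j\ge0$, join two points by an edge if their distance $\rho$ is at most $y$. Since $nV(r)\le1$, with high probability all degrees are at most $\log n$. For a fixed slab, the probability that there are $m$ disjoint edges, each with an endpoint in the slab, is at most $\zeta^m/m!$, where
$$\zeta=Cn^2r\sqrt d\,y^D=Cnr\sqrt d\,(y/r)^D\le Cn\sqrt d\,y^2/r.$$
For $m=\lceil e^2\zeta+4\log n\rceil$ this probability is at most $n^{-4}$. A union bound excludes such families for all slabs and all $O(\log n)$ scales.

Choose a maximal family of disjoint edges with an endpoint in the slab. Every non-isolated point of the slab equals or is adjacent to an endpoint of this family. So there are $\lesssim m\log n$ such points. Those with $y/2<\delta_i\le y$ contribute
$$\lesssim\log n\,\Big(\frac{n\sqrt d\,y}r+\frac{\log n}y\Big).$$
Summing over the scales gives $\lesssim n\sqrt d\log n+n\log^2n\log\log n\lesssim n\log^{5/2}n$. Substituting into (11) proves the lemma. ∎

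### C.6 Proofs of Theorems 1 and 2

Theorem 2 is Lemma 5 for $\kappa=\Theta$. The odd part of $\Theta$ is linear, so Lemmas 6 and 7 give
$$\lambda_{\min}(K^\infty)\sim\lambda:=\frac{F(\delta)}{2\pi}.$$
Lemma 6 for $\kappa=h$ gives $\lambda_{\min}(H)\ge(1-o_{\mathbb P}(1))\lambda$. It remains to treat finite width.

Discarding the outer-layer gradients and truncating the $v_j^2$, we have
$$K\succeq\hat H\odot X^TX,\qquad\hat H=\frac1{d_1}\sum_{j=1}^{d_1}\min\{v_j^2,\log\log n\}\,\phi(w_j)\phi(w_j)^T,$$
and $\mathbb E[\hat H\mid X]=(1-o(1))H$. Since $X^TX$ has unit diagonal, the Schur product theorem gives $\lambda_{\min}(A\odot X^TX)\ge\lambda_{\min}(A)$ for every PSD matrix $A$. We apply the matrix Chernoff bound conditionally on $X$ in two ways.

*Suppose $\nu<\log^2n$.* Each summand of $\hat H\odot X^TX$ has norm at most $B=\|X\|^2\log\log n$. With high probability $\|X\|^2\lesssim n/d$ (Karhadkar et al., 2024, Appendix A.1). Lemmas 12(i) and 13(ii) give $\lambda\gtrsim\min\{\delta,\ell\}\gtrsim\log^{-4}n$ with high probability. Hence $d_1\lambda/B\gtrsim\log^2n/\log\log n$, and the Chernoff bound gives $\lambda_{\min}(K)\ge(1-o_{\mathbb P}(1))\lambda$.

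*Suppose $\nu\ge\log^2n$.* Then $d\le\log n$, so $d_1\ge n\log^5n$. By Lemma 8, with high probability each summand of $H^{-1/2}\hat HH^{-1/2}$ has norm $\lesssim n\log^3n\log\log n$. The Chernoff bound gives $\hat H\succeq(1-o_{\mathbb P}(1))H$, and again $\lambda_{\min}(K)\ge(1-o_{\mathbb P}(1))\lambda$.

Finally, let $R=\lambda_{\min}(K)/\lambda_{\min}(K^\infty)$, with $R=1$ if the denominator vanishes. We have shown that $R\ge1-o_{\mathbb P}(1)$. Since $R\ge0$, it follows that $\mathbb E(1-R)_+\to0$. Concavity of $\lambda_{\min}$ gives $\mathbb ER\le1$, so $\mathbb E(R-1)_+\le\mathbb E(1-R)_+\to0$. Thus $R\to1$ in probability. ∎

### C.7 Proof of Corollary 3

(a) By Lemmas 12(i) and 13(iii), $\delta/\ell=O_{\mathbb P}(1/\nu)$, so $F(\delta)\sim\delta$. Now apply Theorem 1 and Lemma 13(iv).

(b) By Theorems 1 and 2, $\lambda_{\min}(K)/\lambda_*\sim\sqrt\pi\,\Phi(\delta/\ell)$. If $\nu$ is bounded, then $\beta=0$, and $\delta/\ell\to\infty$ in probability by Lemmas 12(i) and 13(ii). If $\nu\to\infty$, then Lemmas 12(ii) and 13(iii) give $(\delta/\ell)^2\sim d/(2e^2\nu^2)\to1/(2e^2\beta)$.

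(c) Here $\nu$ is bounded, so (b) applies with $\beta=0$. Stirling's formula gives $k_*/d\to b$, and hence $\ell^2\sim2/(b(1+b)d)$. Substitute this into Theorem 2. ∎

## D Proof of Theorem 9

Sums, products and compositions of power series with nonnegative coefficients again have nonnegative coefficients. So $\Theta_L$ has nonnegative coefficients, and $\Theta_L(1)=L$.

The function $2q$ is continuously differentiable on $[-1,1]$, with $2q(1)=2q'(1)=1$. Hence $1-q_j(t)\sim1-t$ as $t\to1$, and
$$q_j(1-r^2/2)=1+O(r^2),\qquad2h\big(q_j(1-r^2/2)\big)=1-\frac r\pi+o(r).$$
The $l$th term of (1) contains $L-1-l$ factors of the second kind. Therefore $\Theta_L$ is admissible with slope
$$\gamma=\frac1\pi\sum_{l=0}^{L-1}(L-1-l)=\frac{L(L-1)}{2\pi}.$$

For $j\ge1$ we have $q_j(-1)\in[0,1)$. Every factor in (1) is thus Lipschitz near $t=-1$, except the factor $2h(t)$ in the term $l=0$. Since $2h(-1+r^2/2)=r/\pi+o(r)$,
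$$\Theta_L(-1)-\Theta_L(-1+r^2/2)=\gamma_-r+o(r),\qquad\gamma_-=\frac1\pi\prod_{j=1}^{L-2}2h(q_j(-1))\in\Big(0,\frac1\pi\Big].$$
The even and odd parts of $\Theta_L$ have slopes $(\gamma+\gamma_-)/2$ and $(\gamma-\gamma_-)/2$. Both are positive when $L\ge3$, so both parts are admissible.

Lemmas 6 and 7 now give $\lambda_{\min}(\Theta_L[X])\sim\gamma F(\delta')$ for uniform data, whether $d$ is constant or tends to infinity. Lemma 5 gives the statement about the maximum. ∎
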